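\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\Lc{\boldsymbol{\mathcal{L}}}
\def\Ll{\mathcal{L}}
\def\Uc{\mathcal{U}}
\def\Tc{\mathcal{T}}
\def\Sc{\mathcal{S}}
\def\Rc{\mathcal{R}}
\def\Bc{\mathcal{B}}
\def\Cc{\mathcal{C}}
\def\Qc{\mathcal{Q}}
\def\Oc{\mathcal{O}}
\def\Vc{\mathcal{V}}
\def\Hn{\mathsf{H}}
\def\xv{\boldsymbol{x}}
\def\hv{\boldsymbol{h}}
\def\vv{\boldsymbol{v}}
\def\wv{\boldsymbol{w}}

\title{The Exact Delay of Shared Caches with Uncoded Prefetching
over Erasure and Many-Antenna Channels with Delayed Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On an error-free shared link, several users attached to one cache are equivalent to one user with several requests, and it is optimal to serve them one after the other. This work asks what becomes of these two facts when the channel is random and the transmitter learns its state after each transmission. We consider $K$ users, $\Lambda$ shared caches, at least $K$ files, uncoded placement that is oblivious to the user-to-cache association, and receivers that know all channel states. For every association profile and every cache size, we find the exact optimal worst-case delay on two channels. The first is the broadcast erasure channel over a field of size at least $K$, with independent erasures of equal probability at the users. The second is the high-SNR i.i.d.\ Rayleigh broadcast channel with at least as many transmit antennas as there are receive antennas in total. The caching nodes may also listen to the channel, which makes the multiple file request problem a special case.

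Both facts fail on these channels. With $K$ single-antenna users, $K$ transmit antennas, normalized cache size $\gamma>0$ and at most $\Ll_1$ users per cache, the optimal delay is at most $(1-\gamma)(1+\ln(\Ll_1/\gamma))$, while serving the users of each cache in turn takes time linear in the largest load. The optimal scheme ignores a precisely chosen part of what the users have overheard, so that users of lightly loaded caches always fit into the transmissions made for more heavily loaded ones.
\end{abstract}

\section{Introduction}
Coded caching~\cite{MN} uses stored content to make one transmission useful to many receivers. Channel feedback does the same with signals that receivers have overheard. When caches are shared, these two kinds of side information are distributed differently: a group of users holds the same stored content, but each member overhears different signals. We determine how to combine them optimally on two standard channels.

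\subsection{Shared Caches and Multiple File Requests}
Parrinello, \"Unsal and Elia~\cite{PUE} considered $K$ users, each attached to one of $\Lambda$ helper nodes that store a fraction $\gamma=t/\Lambda$ of a library. Let $\Ll_1\geq\dots\geq\Ll_\Lambda$ be the numbers of users at the helpers. For uncoded placement made before the association is known, they proved that the optimal delay on an error-free shared link is
\begin{equation}\label{eq:PUE}
T_{\rm link}(\Lc)=\sum_{r=1}^{\Lambda-t}\Ll_r\,p_r(t),
\qquad p_r(t)\triangleq\frac{\binom{\Lambda-r}{t}}{\binom{\Lambda}{t}}.
\end{equation}
This delay is attained in separate \emph{rounds}, each of which serves at most one user per helper. The same formula solves the \emph{multiple file request} problem, in which $\Lambda$ cache-aided receivers ask for $\Ll_1,\dots,\Ll_\Lambda$ files (see~\cite{WU} for equal loads). Encoding across the users of one helper becomes useful in~\cite{PUE} when the transmitter has several antennas and knows the current channel, so that it can zero-force.

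The equivalence of the two problems is stated in~\cite[Remark 2]{PUE} for the error-free link. It is natural to ask what replaces it when packets are lost, or when channel knowledge arrives too late for zero-forcing. Later work on shared caches includes error-correcting delivery~\cite{KDTR}, random associations~\cite{MSPE} and decentralized placement~\cite{PR}. To our knowledge, delayed feedback has not been considered in this model.

\subsection{Broadcasting with Delayed Feedback}
Without caches, Wang~\cite{Wang} and Gatzianas, Georgiadis and Tassiulas~\cite{GGT} found the feedback capacity of the broadcast erasure channel in several cases, including symmetric channels. Maddah-Ali and Tse~\cite{MAT} showed that $K$ antennas with completely stale channel knowledge deliver $K$ files in the optimal time $\Hn_K=1+\frac12+\dots+\frac1K$.

The works closest to this one give every user its own cache. Ghorbel, Kobayashi and Yang~\cite{GKY} found the erasure rate region under decentralized placement for three users, for symmetric networks and for one-sidedly fair rates, and gave extensions to centralized placement and to multiple antennas. Zhang and Elia~\cite{ZE} achieved the delay $\Hn_K-\Hn_{K\gamma}$ with $K$ antennas. For general side information, Papadopoulos and Georgiadis~\cite{PG} gave an outer bound for the erasure channel, and showed that it is tight for two users with linear side information.

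The schemes of~\cite{GKY,ZE} combine, for a set $\Sc$ of users, packets that are wanted by one member of $\Sc$ and known to all the others. Shared caches do not supply such packets in matching amounts. A missing subfile is known to \emph{every} user of $t$ helpers and to \emph{no} user of the requester's own helper. Rounds avoid this mismatch, but they discard everything that is overheard from other rounds.

\paragraph*{Current work}
We determine the optimal delay for all profiles and cache sizes, under uncoded placement and with at least $K$ files. We do so for the erasure channel with i.i.d.\ user erasures over a field of size at least $K$, and for the high-SNR Rayleigh channel with no fewer transmit than receive antennas. The helpers may also listen to the channel, with i.i.d.\ links of their own. Each formula then covers shared caches, multiple file requests and the cases between them.

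The main contribution is the delivery scheme. It uses Wang's packet evolution method~\cite{Wang}, which already allows a packet to be treated as known to fewer users than actually know it. What is new is an explicit rule for doing so (Lemma~\ref{lem:thin}), and the proof that under this rule a user of the most loaded helper involved always has the longest queue (Lemma~\ref{lem:order}). The converse combines known tools: the entropy comparison of~\cite{GKY} and the averaging over demands and associations of~\cite{WTP,YMA,PUE}.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $x^+=\max(x,0)$ and $\Hn_n=\sum_{i=1}^n 1/i$. We set $0^0=1$, and $\binom{n}{k}=0$ for $k>n$. A \emph{$\theta$-random subset} of a finite set contains each element independently with probability $\theta$. Entropy and differential entropy are denoted by $H(\cdot)$ and $h(\cdot)$, and $\log$ has base two.

\subsection{Paper Outline}
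Section~\ref{sec:model} defines the problem, and Section~\ref{sec:results} states and interprets the results. Section~\ref{sec:scheme} gives the scheme with an example, and Section~\ref{sec:converse} gives the converse. Section~\ref{sec:concl} concludes. The remaining proofs are in Section~\ref{sec:app}.

\section{System Model}\label{sec:model}
A transmitter holds $N\geq K$ independent, uniformly distributed files $W^1,\dots,W^N$ of $B$ bits each. It serves $K$ users with the assistance of $\Lambda$ helpers. The first two phases below are those of~\cite{PUE}.

\paragraph{Cache placement phase}
Helper $\lambda$ stores content $Z_\lambda$ of size $M=\gamma N$ files, chosen without knowledge of the association or the demands. The placement is \emph{uncoded}, meaning that $Z_\lambda$ is a subset of the symbols of the library. This restriction is dropped only in Theorem~\ref{thm:coded}.

\paragraph{User-to-cache association}
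The users are partitioned into \emph{cells} $\Uc_1,\dots,\Uc_\Lambda$, some of which may be empty. A user in $\Uc_\lambda$ has free access to $Z_\lambda$ and to the channel output of helper $\lambda$, if there is one. Users do not share their own outputs.

\paragraph{Content delivery}
User $k$ requests $W^{d_k}$, and the association and the demands become known to all. The transmitter then makes $n$ uses of one of the following channels.
\begin{itemize}
\item \emph{Erasure channel.} The input is a symbol of $\mathbb{F}_q$, where $q\geq K$. It is erased with probability $\delta$ at each user and with probability $\beta$ at each helper, independently across nodes and time, where $\delta\beta<1$. The state is the erasure pattern.
\item \emph{Multi-antenna channel.} The input $\xv\in\mathbb{C}^{N_0}$ satisfies $\mathbb{E}\|\xv\|^2\leq P$. Each user has $a\geq0$ antennas and each helper has $b\geq 0$ antennas, where $a+b\geq1$. Receive antenna $i$ observes $\hv_i^T\xv$ plus independent $\mathcal{CN}(0,1)$ noise. The vectors $\hv_i\sim\mathcal{CN}(0,\mathbf{I})$ are independent across antennas and time, and they form the state.
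\end{itemize}
The transmitter knows the past states, but not the current one. The users know the whole state sequence when they decode. The basic case is $\beta=1$, or $(a,b)=(1,0)$, in which the helpers serve only as caches.

\paragraph{Profiles and performance measure}
The \emph{profile} $\Lc=(\Ll_1,\dots,\Ll_\Lambda)$ lists the cell sizes in nonincreasing order. The delay is $n\log q/B$ on the erasure channel and $n\log P/B$ on the multi-antenna channel. We let $B\to\infty$, and we require vanishing error probability for every demand vector and every association with profile $\Lc$. On the multi-antenna channel we then let $P\to\infty$. The infimum of the limiting delay over all schemes is $T^*(\Lc)$.

Given an association, we relabel the helpers so that $|\Uc_r|=\Ll_r$, and we number the users cell by cell:
\[
\Uc_r=\{K_{r-1}+1,\dots,K_r\},\qquad K_r\triangleq\Ll_1+\dots+\Ll_r .
\]
We write $r(k)$ for the cell of user $k$, and $\Lambda'$ for the number of nonempty cells.

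\section{Main Results}\label{sec:results}
All statements refer to the model of Section~\ref{sec:model}, and $p_r(t)$ is defined in~\eqref{eq:PUE}.

\subsection{Shared Caches on the Erasure Channel}
\begin{theorem}\label{thm:erasure}
On the erasure channel with $q\geq K$, with $N\geq K$ files and uncoded placement, the optimal delay for any profile $\Lc$ is
\begin{equation}\label{eq:erasure}
T^*(\Lc)=\sum_{r=1}^{\Lambda-t}p_r(t)\sum_{k=K_{r-1}+1}^{K_r}\frac{1}{1-\delta^k\beta^r}
\end{equation}
when $t=\Lambda\gamma\in\{0,1,\dots,\Lambda\}$. It is linear in $\gamma$ between these points.
\end{theorem}
\emph{Proof.} See Sections~\ref{sec:description} and~\ref{sec:delay} for the scheme, and Section~\ref{sec:converse} for the converse.

\subsection{Shared Caches on the Multi-antenna Channel}
\begin{theorem}\label{thm:miso}
On the multi-antenna channel with $N_0\geq aK+b\Lambda$, with $N\geq K$ files and uncoded placement, the optimal delay for any profile $\Lc$ is
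\begin{equation}\label{eq:miso}
T^*(\Lc)=\sum_{r=1}^{\Lambda-t}p_r(t)\sum_{k=K_{r-1}+1}^{K_r}\frac{1}{ak+br}
\end{equation}
when $t=\Lambda\gamma\in\{0,1,\dots,\Lambda\}$. It is linear in $\gamma$ between these points. For $(a,b)=(1,0)$, the inner sum is $\Hn_{K_r}-\Hn_{K_{r-1}}$.
\end{theorem}
\emph{Proof.} See Section~\ref{sec:misoscheme} for the scheme, and Section~\ref{sec:converse} for the converse.

\smallskip
To treat both channels together, we put
\begin{equation}\label{eq:Tt}
\phi_k\triangleq
\begin{cases}
1-\delta^k\beta^{r(k)}&\text{(erasure)},\\
ak+b\,r(k)&\text{(multi-antenna)},
\end{cases}
\qquad
T_t\triangleq\sum_{k=1}^K\frac{p_{r(k)}(t)}{\phi_k}.
\end{equation}
Both theorems say that $T^*(\Lc)=T_t$. Their hypotheses remain in force for the rest of this section.

\begin{corollary}\label{cor:bounds}
On the erasure channel with $\beta=1$,
\[
T_{\rm link}(\Lc)\leq T^*(\Lc)\leq T_{\rm link}(\Lc)+(1-\gamma)\frac{\delta}{(1-\delta)^2}.
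\]
On the multi-antenna channel with $(a,b)=(1,0)$ and $\gamma>0$,
\[
(1-\gamma)\Hn_{\Ll_1}\leq T^*(\Lc)\leq(1-\gamma)\Big(\Hn_{\Ll_1}+\ln\frac1\gamma\Big).
\]
\end{corollary}
\emph{Proof.} See Section~\ref{app:bounds}.

\begin{corollary}\label{cor:major}
If $\Lc$ majorizes another profile $\Lc'$ with the same $K$ and $\Lambda$, then $T^*(\Lc)\geq T^*(\Lc')$. In particular, the uniform profile is best when $\Lambda$ divides $K$.
\end{corollary}
\begin{proof}
Larger partial sums $K_r$ can only lower each $r(k)$, and the $k$th term of $T_t$ is nonincreasing in $r(k)$.
\end{proof}

\begin{corollary}[Multiple file requests]\label{cor:mfr}
Let $\Lambda$ receivers, each with its own cache, request $\Ll_1,\dots,\Ll_\Lambda$ files, in an order unknown during placement. At $\gamma=t/\Lambda$, the optimal delay is
\begin{equation}\label{eq:mfr}
\sum_{r=1}^{\Lambda-t}\frac{\Ll_r\,p_r(t)}{1-\beta^r}
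\qquad\text{or}\qquad
\sum_{r=1}^{\Lambda-t}\frac{\Ll_r\,p_r(t)}{r}.
\end{equation}
The first expression is for receivers with erasure probability $\beta<1$. The second is for single-antenna receivers and $N_0\geq\Lambda$.
\end{corollary}
\begin{proof}
Take $\delta=1$, or $(a,b)=(0,1)$. All users of a cell then have exactly the information of their helper, and so they form one receiver.
\end{proof}

The last result bounds what can be gained by coded placement when the library is large.

\begin{theorem}\label{thm:coded}
Fix $\Lc$, $\gamma$ and the channel. Let $T^{\rm all}_N$ be the optimal delay when each $Z_\lambda$ may be any function of the library with $H(Z_\lambda)\leq MB$. Then
\[
\liminf_{N\to\infty}T^{\rm all}_N\ \geq\ \underline{T}\triangleq\sum_{k=1}^K\frac{(1-r(k)\gamma)^+}{\phi_k}\ \geq\ \frac12\,T^*(\Lc).
\]
If $\gamma\leq1/\Lambda$ or $\gamma\geq1-1/\Lambda$, then $\underline T=T^*(\Lc)$. On the multi-antenna channel with $a\geq1$, we have $T^*(\Lc)<\underline T+1$ for every $\gamma$.
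\end{theorem}
\emph{Proof.} See Section~\ref{app:coded}.

\subsection{Interpretation of Results}
\subsubsection{Shared caches and multiple requests are no longer equivalent}
Compare~\eqref{eq:mfr} with the basic case of the two theorems, at the same erasure probability in $(0,1)$. With separate users, the cost of request $k$ depends on the number $k$ of \emph{users} up to that point. With multiple requests, it depends on the number $r(k)$ of \emph{caches}. The shared-cache delay is therefore strictly smaller whenever $\Ll_1\geq2$ and $\gamma<1$.

\subsubsection{The loss from serving users in rounds}
Keep the placement and the rounds of~\cite{PUE}, and deliver each round separately with an optimal feedback code. Round $j$ has one user in each cell with $\Ll_r\geq j$. Summing the resulting delays over $j$ gives exactly~\eqref{eq:mfr}, with $\delta$ in place of $\beta$.

With rounds, erasures therefore add at least $\Ll_1(1-\gamma)\delta/(1-\delta)$ to $T_{\rm link}$. By Corollary~\ref{cor:bounds}, the optimal scheme adds only a constant. On the multi-antenna channel, rounds lose a factor of at least $\Ll_1/(\Hn_{\Ll_1}+\ln(1/\gamma))$, which is unbounded. For the profile $(8,5,2)$ with $\gamma=1/3$ used as an example in~\cite{PUE}, where $T_{\rm link}=7$, the delays are as follows.
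\begin{center}
\begin{tabular}{lcc}
\hline
Channel & Rounds, or multiple requests & Shared caches, optimal\\
\hline
Erasure probability $1/2$ & $12.89$ & $8.07$\\
$N_0=15$, single-antenna receivers & $6.17$ & $1.97$\\
\hline
\end{tabular}
\end{center}

\subsubsection{An average of cache-free delays}
Let $D_r=\sum_{k\leq K_r}1/\phi_k$. By the case $t=0$, this is the optimal delay for serving the $r$ largest cells with empty caches. Summation by parts, with $p_{\Lambda+1}=0$, gives
\[
T_t=\sum_{r=1}^{\Lambda}\big(p_r(t)-p_{r+1}(t)\big)D_r .
\]
In words, mark $t$ cells at random and list the cells from largest to smallest. The optimal delay is the expected cache-free delay of the cells that precede the first mark.

\subsubsection{Known special cases}
For $\delta=0$ we recover~\eqref{eq:PUE}. For $t=0$, the basic case gives the equal-rate points of~\cite{Wang,GGT,MAT}. For $\Lc=(1,\dots,1)$, it gives the delays of the centralized schemes of~\cite{GKY,ZE}. When $0<\delta,\beta<1$, $\Lambda'\geq2$ and $\Ll_1\geq2$, the channel seen by the users is neither symmetric nor spatially independent. It thus lies outside the two $K$-user classes solved in~\cite{Wang}, even at $t=0$.

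\section{Coded Caching Scheme}\label{sec:scheme}
By memory sharing, it suffices to treat integer $t=\Lambda\gamma$. We first describe the scheme for the erasure channel. It uses common randomness, which can be removed at the end by fixing its best realization.

\subsection{Description of the General Scheme}\label{sec:description}
\subsubsection{Cache placement phase}
We use the placement of~\cite{MN}. A file of $F$ symbols is split into subfiles $W^n_\Tc$ of $f=F/\binom{\Lambda}{t}$ symbols, one for each $t$-subset $\Tc\subseteq[\Lambda]$. Helper $\lambda$ stores the subfiles with $\lambda\in\Tc$.

\subsubsection{The thinning rule}
For a nonempty cell $\mu$ and an integer $\tau\geq0$, put $\xi=\delta^\tau$ and define
\begin{equation}\label{eq:nu}
\nu_{\mu,\tau}(s)\triangleq\frac{(1-\xi)^{|s|-1}\,\xi^{\Ll_\mu-|s|}}{z_{\mu,\tau}}
\quad(\emptyset\neq s\subseteq\Uc_\mu),
\qquad z_{\mu,\tau}\triangleq\sum_{j=0}^{\Ll_\mu-1}\xi^j .
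\end{equation}
For $\xi<1$, this is the law of a $(1-\xi)$-random subset of $\Uc_\mu$, conditioned to be nonempty. For $\xi=1$, it is the law of a uniformly chosen single user.

\begin{lemma}\label{lem:thin}
Let $\delta>0$. There is a randomized map $\mathrm{thin}_{\mu,\tau}$, which sends each nonempty subset of $\Uc_\mu$ to a nonempty subset of itself, with the following property. If $A\sim\nu_{\mu,\tau}$ and $R$ is an independent $(1-\delta)$-random subset of $\Uc_\mu$, then $\mathrm{thin}_{\mu,\tau}(A\cup R)\sim\nu_{\mu,\tau+1}$.
\end{lemma}
\emph{Proof.} See Section~\ref{app:thin}.

\subsubsection{Delivery phase}
For each user $k$ and each $\Tc\not\ni r(k)$, every symbol of $W^{d_k}_\Tc$ creates a \emph{token} with owner $k$ and label $\Tc$. This is done separately for each user, even when demands coincide. A token has three attributes that change over time:
\begin{itemize}
\item a \emph{content}, initially the symbol itself;
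\item a set $\Cc$ of \emph{covered} cells, initially $\Tc\cap[\Lambda']$;
\item an \emph{audience} $\Sc\subseteq[K]$, initially consisting of $k$ and one uniformly chosen user from each covered cell.
\end{itemize}
We write $\Sc_\mu=\Sc\cap\Uc_\mu$. All random choices are independent across tokens and cells. Every token starts \emph{open}.

\paragraph*{Transmission scheme}
There are $m$ stages, numbered $\tau=0,\dots,m-1$. At the start of a stage, the open tokens with the same owner and the same audience are placed in a queue. For each audience $\Sc$, the $i$th \emph{slot} of $\Sc$ takes the $i$th token from each of its queues that is long enough. The number of slots of $\Sc$ is thus the length of its longest queue, and each open token appears in exactly one slot of the stage.

Consider a slot whose tokens have owners $\Oc\subseteq\Sc$ and contents $x_k$, $k\in\Oc$. The transmitter sends
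\begin{equation}\label{eq:tx}
x=\sum_{k\in\Oc}c_kx_k ,
\end{equation}
with coefficients given by Lemma~\ref{lem:decode} below, and $x$ becomes the content of every token in the slot. Feedback reveals the set $\Rc$ of users and the set $\Bc\subseteq[\Lambda']$ of occupied helpers that received $x$. We say that user $j$ \emph{hears} $x$ if $j\in\Rc$ or $r(j)\in\Bc$.

A token whose owner hears $x$ is \emph{closed}. For each other token in the slot, and each $\mu\in[\Lambda']$, we set
\begin{equation}\label{eq:update}
\Sc_\mu\leftarrow
\begin{cases}
\Sc_\mu\cup(\Rc\cap\Uc_\mu)&\text{if }\mu\notin\Cc\cup\Bc,\\
\mathrm{thin}_{\mu,\tau}\big(\Sc_\mu\cup(\Rc\cap\Uc_\mu)\big)&\text{if }\mu\in\Cc\setminus\Bc,\\
\text{a fresh sample from }\nu_{\mu,\tau+1}&\text{if }\mu\in\Bc,
\end{cases}
\end{equation}
and then $\Cc\leftarrow\Cc\cup\Bc$. The owner's cell always falls under the first case, so the owner stays in the audience. Every user who joins the audience has heard $x$. If $\delta\beta=0$, all tokens close in stage $0$ and~\eqref{eq:update} is never used.

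After the last stage, the content of each open token is sent alone until its owner hears it, and the token is then closed.

\paragraph*{Decoding}
At the end, each user has heard the final content of every token that it owns.

\begin{lemma}\label{lem:decode}
If $q\geq K$, the coefficients in~\eqref{eq:tx} can be chosen, using only past states, so that every user recovers its file once all its tokens are closed.
\end{lemma}
\emph{Proof.} See Section~\ref{app:decode}.

\subsection{Calculation of Delay}\label{sec:delay}
Fix a stage $\tau$, and omit it from $\nu_{\mu,\tau}$ and $z_{\mu,\tau}$. Put $\xi=\delta^\tau$, $\eta=\beta^\tau$ and
\begin{equation}\label{eq:alpha}
\alpha_\mu\triangleq1-\eta\,\xi^{\Ll_\mu}=1-\eta+\eta(1-\xi)z_\mu .
\end{equation}

Consider a token with owner $k\in\Uc_\lambda$ and label $\Tc$. In each stage it sees a fresh erasure pattern, whichever slot it is placed in. It is therefore open at the start of stage $\tau$ with probability $\eta\xi$. This event involves only user $k$ and helper $\lambda$. Conditioned on it, the sets $\Sc_\mu$, $\mu\in[\Lambda']$, are independent, with the following laws.
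\begin{enumerate}
\item[(i)] The set $\Sc_\lambda$ consists of $k$ and a $(1-\xi)$-random subset of $\Uc_\lambda\setminus\{k\}$. It equals a given $s\ni k$ with probability $z_\lambda\nu_\lambda(s)$.
\item[(ii)] If $\mu\in\Tc$, then $\Sc_\mu\sim\nu_\mu$. Indeed, by~\eqref{eq:update}, Lemma~\ref{lem:thin} and induction, a cell has the law~\eqref{eq:nu} at all stages after it becomes covered.
\item[(iii)] If $\mu\notin\Tc\cup\{\lambda\}$, then with probability $1-\eta$ the cell is covered and $\Sc_\mu\sim\nu_\mu$. Otherwise $\Sc_\mu$ is a $(1-\xi)$-random subset. Hence $\Sc_\mu$ is empty with probability $1-\alpha_\mu$, and it equals a given $s\neq\emptyset$ with probability $\alpha_\mu\nu_\mu(s)$.
\end{enumerate}
The purpose of thinning is that the same law $\nu$ appears in all three cases.

For $k\in\Sc$, let $f\,n_k(\Sc)$ be the expected length, in stage $\tau$, of the queue with owner $k$ and audience $\Sc$.

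\begin{lemma}\label{lem:order}
In every stage and for every nonempty $\Sc\subseteq[K]$, the maximum of $n_k(\Sc)$ over $k\in\Sc$ is attained at $k=\min\Sc$.
\end{lemma}
\begin{proof}
Let $\Qc=\{\mu:\Sc_\mu\neq\emptyset\}$, and let $\Qc^+=\Qc\cup([\Lambda]\setminus[\Lambda'])$. By (ii), a token with audience $\Sc$ has a label $\Tc\subseteq\Qc^+$. For $k\in\Sc_\lambda$, summing over labels and using (i)--(iii) gives
\[
n_k(\Sc)=\eta\xi\prod_{\mu\in\Qc}\nu_\mu(\Sc_\mu)\prod_{\mu\in[\Lambda']\setminus\Qc}(1-\alpha_\mu)\cdot g_\lambda,
\qquad
g_\lambda\triangleq z_\lambda\sum_{\substack{\Tc\subseteq\Qc^+\setminus\{\lambda\}\\|\Tc|=t}}\ \prod_{\mu\in\Qc\setminus(\Tc\cup\{\lambda\})}\alpha_\mu .
\]
Only $g_\lambda$ depends on $k$, and it does so only through the cell of $k$. Take $\lambda<\lambda'$ in $\Qc$, and define
\[
E_i\triangleq\sum_{\substack{\mathcal{I}\subseteq\Qc^+\setminus\{\lambda,\lambda'\}\\|\mathcal{I}|=i}}\ \prod_{\mu\in\Qc\setminus(\mathcal{I}\cup\{\lambda,\lambda'\})}\alpha_\mu\ \geq0,
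\qquad E_{-1}\triangleq0 .
\]
Separating the labels according to whether they contain the other of the two cells, we get
\[
g_\lambda=z_\lambda(\alpha_{\lambda'}E_t+E_{t-1}),\qquad
g_{\lambda'}=z_{\lambda'}(\alpha_\lambda E_t+E_{t-1}).
\]
By~\eqref{eq:alpha}, $z_\lambda\alpha_{\lambda'}-z_{\lambda'}\alpha_\lambda=(1-\eta)(z_\lambda-z_{\lambda'})$. Therefore
\[
g_\lambda-g_{\lambda'}=(z_\lambda-z_{\lambda'})\big((1-\eta)E_t+E_{t-1}\big).
\]
This is nonnegative, because $\Ll_\lambda\geq\Ll_{\lambda'}$ implies $z_\lambda\geq z_{\lambda'}$.
\end{proof}

Tokens with the same owner never share a slot, so their audiences evolve independently. By the law of large numbers, each queue has length $f\,n_k(\Sc)+o(F)$ in probability, and the number of queues does not depend on $F$. By Lemma~\ref{lem:order}, the number of slots in stage $\tau$ is then
\[
f\sum_{\Sc}n_{\min\Sc}(\Sc)+o(F).
\]
The main term is the expected number of open tokens whose owner is the first member of their audience.

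Let $k\in\Uc_r$. The cells $1,\dots,r$ are nonempty, so by (ii) a token of $k$ can have this property only if $\Tc\cap[r]=\emptyset$. There are $F\,p_r(t)$ such tokens. By (i) and (iii), each has the property with probability
\[
\eta\xi\cdot\xi^{\,k-1-K_{r-1}}\cdot\prod_{\mu<r}\eta\,\xi^{\Ll_\mu}=(\delta^k\beta^r)^\tau .
\]
The $m$ stages therefore use
\begin{equation}\label{eq:slots}
F\sum_{k=1}^Kp_{r(k)}(t)\sum_{\tau=0}^{m-1}\big(\delta^k\beta^{r(k)}\big)^\tau+o(F)
\ \leq\ F\sum_{k=1}^K\frac{p_{r(k)}(t)}{1-\delta^k\beta^{r(k)}}+o(F)
\end{equation}
slots. At most $KF(\delta\beta)^m+o(F)$ tokens remain open, and closing them takes at most $KF(\delta\beta)^m/(1-\delta\beta)+o(F)$ channel uses.

Given $\epsilon>0$, we may thus choose $m$ so that delivery ends within $(T_t+\epsilon)F$ channel uses with probability tending to one. This proves the achievability part of Theorem~\ref{thm:erasure}.\qed

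\subsection{Adaptation to the Multi-antenna Channel}\label{sec:misoscheme}
We simulate an erasure channel on which receptions are rare. As in~\cite{MAT}, overheard linear combinations take the place of overheard packets. Symbols are now complex numbers, and we ignore the noise until the last step.

Let $J=aK+b\Lambda$, and use $J$ of the transmit antennas. Fix $\epsilon\in(0,1)$. For each slot, draw an independent $\epsilon$-random subset $\Vc$ of the $J$ receive antennas. Declare that a node receives the slot if it has an antenna in $\Vc$. These virtual receptions have the law of the erasure channel with
\[
\delta=(1-\epsilon)^a,\qquad\beta=(1-\epsilon)^b .
\]
Queues, slots and audiences do not depend on the contents of the tokens, so the whole schedule can be generated in advance. Its slots are carried out as follows.
\begin{itemize}
\item If $\Vc=\emptyset$, nothing is sent and the contents are left unchanged.
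\item If $|\Vc|\geq2$, the scalar~\eqref{eq:tx} is sent from one antenna. Almost surely, every receive antenna obtains it.
\item Slots with $|\Vc|=1$ that have the same stage, audience $\Sc$ and owner set $\Oc$ are grouped into as many \emph{bundles} as possible. A bundle contains one slot with $\Vc=\{i\}$ for each $i\in[J]$. Let $\xv_k\in\mathbb{C}^J$ list the contents of the $J$ tokens of user $k$ in a bundle. In one channel use, the transmitter sends $\xv=\sum_{k\in\Oc}c_k\xv_k$. The value $\hv_i^T\xv$ then becomes the content of the tokens in the slot with $\Vc=\{i\}$. Antenna $i$ has received this value, and the transmitter can compute it from the feedback.
\end{itemize}
Slots with $|\Vc|=1$ that belong to no bundle are sent from one antenna, one per channel use. So are the tokens that are open after the last stage.

\begin{lemma}\label{lem:decodemiso}
The coefficients can be chosen, using only past states, so that without noise every user almost surely recovers its missing symbols by linear operations. If a fixed schedule has $F$ symbols per file and makes $\ell$ channel uses, then the delay $\ell/F$ is achievable on the noisy channel.
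\end{lemma}
\emph{Proof.} See Section~\ref{app:decodemiso}.

\smallskip
The number of triples $(\tau,\Sc,\Oc)$ does not depend on $F$, and the sets $\Vc$ within each triple are i.i.d. So, up to $o(F)$ slots, each singleton $\{i\}$ occurs in a fraction $\epsilon(1-\epsilon)^{J-1}\leq\epsilon$ of the slots of a triple, and only $o(F)$ singleton slots are left outside the bundles. Also $\Pr(|\Vc|\geq2)\leq J^2\epsilon^2$. By~\eqref{eq:slots}, there is a schedule with
\[
\frac{\ell}{F}\leq(\epsilon+J^2\epsilon^2)\sum_{k=1}^K\frac{p_{r(k)}(t)}{1-(1-\epsilon)^{ak+b\,r(k)}}+K(1-\epsilon)^m+o(1).
\]
Let $F\to\infty$, then $m\to\infty$, and then $\epsilon\to0$. The right side tends to~\eqref{eq:miso}, which proves the achievability part of Theorem~\ref{thm:miso}.\qed

\subsection{Scheme Example: $\Lambda=3$, $t=1$, $\Lc=(2,2,2)$, $\delta=1/2$ and $\beta=1$}\label{sec:example}
The cells are $\{1,2\}$, $\{3,4\}$ and $\{5,6\}$. In stage $0$, the audiences are the $12$ pairs of users from different cells. Each has two queues of expected length $f/2$, so the stage takes about $6f=2F$ slots.

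Now consider the audience $\{1,2,3\}$ in stage $1$. A token of user $1$ can have this audience only if its label is $\{2\}$, user $2$ heard its slot, and users $1,5,6$ did not. A token of user $3$ can have it only if its label is $\{1\}$ and none of the users $3,4,5,6$ heard its slot. Each of these reception patterns has probability $1/16$. The expected queue lengths of users $1,2,3$ are therefore
\[
\tfrac{f}{16}\Pr(\Sc_2=\{3\}),\qquad
\tfrac{f}{16}\Pr(\Sc_2=\{3\}),\qquad
\tfrac{f}{16}\Pr(\Sc_1=\{1,2\}),
\]
where each probability refers to a covered cell.

Without thinning, these lengths are $f/64$, $f/64$ and $f/32$, so half of the slots would serve user $3$ alone. The thinning rule says that when both users of a covered cell are in the audience, a random one of them is dropped with probability $1/3$. The three nonempty subsets of the cell become equally likely, and all three queues have expected length $f/48$. The total delay is
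\[
T_1=\frac23\Big(2+\frac43\Big)+\frac13\Big(\frac87+\frac{16}{15}\Big)=\frac{932}{315}\approx2.96,
\]
compared with $32/9\approx3.56$ for two separately optimal rounds.

\section{Information Theoretic Converse}\label{sec:converse}
The converse holds for every $q$ and every $N_0$. Put $C=\log q$ on the erasure channel and $C=\log(1+P)$ on the multi-antenna channel. Let $\mathbf W$ be the library and $\Omega$ the state sequence. We may take the encoder to be deterministic, by fixing any randomness that it uses.

\paragraph*{A bound for one association and one demand}
Fix an association, labeled as in Section~\ref{sec:model}, and fix distinct demands. Let $Y^{(k)}$ collect the outputs of users $1,\dots,k$ and helpers $1,\dots,r(k)$ over all $n$ channel uses. For a function $G$ of the library, define
\begin{equation}\label{eq:Psi}
\Psi_k(G)\triangleq I(\mathbf W;Y^{(k)}\mid G,\Omega)=
\begin{cases}
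H(Y^{(k)}\mid G,\Omega)&\text{(erasure)},\\
h(Y^{(k)}\mid G,\Omega)-n\phi_k\log(\pi e)&\text{(multi-antenna)}.
\end{cases}
\end{equation}
This quantity is nonnegative, and it does not increase when more is added to $G$. The following comparison is standard. Its erasure form, for independent erasures, is~\cite[Lemma 1]{GKY}.

\begin{lemma}\label{lem:ratio}
For every function $G$ of the library,
\[
nC\geq\frac{\Psi_1(G)}{\phi_1}\geq\frac{\Psi_2(G)}{\phi_2}\geq\dots\geq\frac{\Psi_K(G)}{\phi_K}.
\]
\end{lemma}
\emph{Proof.} See Section~\ref{app:ratio}.

\smallskip
Let $G_k=(Z_1,\dots,Z_{r(k)},W^{d_1},\dots,W^{d_{k-1}})$ for $k\leq K$, and let $G_{K+1}=(G_K,W^{d_K})$. User $k$ decodes from a part of $(Y^{(k)},G_k,\Omega)$, and $G_{k+1}$ contains $(G_k,W^{d_k})$. Since $\Omega$ is independent of the library, Fano's inequality gives
\[
H(W^{d_k}\mid G_k)-o(B)\leq I(W^{d_k};Y^{(k)}\mid G_k,\Omega)\leq\Psi_k(G_k)-\Psi_k(G_{k+1}).
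\]
Divide by $\phi_k$ and sum over $k$. By Lemma~\ref{lem:ratio}, $\Psi_{k+1}(G_{k+1})/\phi_{k+1}\leq\Psi_k(G_{k+1})/\phi_k$, so the sum on the right is at most $\Psi_1(G_1)/\phi_1$. Hence, for any placement,
\begin{equation}\label{eq:chain}
nC\geq\sum_{k=1}^K\frac{H(W^{d_k}\mid G_k)}{\phi_k}-o(B).
\end{equation}

\paragraph*{Averaging over associations and demands}
We now follow~\cite{WTP,YMA,PUE}. Assign the ranks $1,\dots,\Lambda$ to the helpers uniformly at random, and give $\Ll_r$ users to the helper of rank $r$. Independently, choose $K$ distinct demands uniformly at random. Inequality~\eqref{eq:chain} holds for every outcome.

Under uncoded placement, $H(W^{d_k}\mid G_k)$ is the size of the part of $W^{d_k}$ that is stored at none of the first $r(k)$ helpers. A symbol stored at exactly $i$ helpers avoids the first $r$ with probability $p_r(i)$. Let $\pi_i$ be the fraction of the library stored at exactly $i$ helpers. Averaging~\eqref{eq:chain} gives
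\begin{equation}\label{eq:avg}
\frac{nC}{B}\geq\sum_{i=0}^\Lambda\pi_iT_i-o(1),
\qquad\text{where}\quad\sum_i\pi_i=1,\quad\sum_ii\,\pi_i\leq\Lambda\gamma .
\end{equation}

\paragraph*{Minimizing over placements}
Since $p_r(i)=\binom{\Lambda-i}{r}/\binom{\Lambda}{r}$, we have
\begin{equation}\label{eq:convex}
p_r(i)-p_r(i+1)=\binom{\Lambda-i-1}{r-1}\Big/\binom{\Lambda}{r},
\end{equation}
which is nonnegative and nonincreasing in $i$. The sequence $T_i$ is therefore nonincreasing and convex. By Jensen's inequality, the sum in~\eqref{eq:avg} is at least the piecewise linear interpolation of this sequence at $\Lambda\gamma$. Letting $B\to\infty$, and then $P\to\infty$ on the multi-antenna channel, completes the proofs of Theorems~\ref{thm:erasure} and~\ref{thm:miso}.\qed

In the example of Section~\ref{sec:example}, the entropies in~\eqref{eq:chain} are $B$ times $\frac23,\frac23,\frac13,\frac13,0,0$, and $\phi_k=1-2^{-k}$. The bound is again $932/315$.

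\section{Conclusions}\label{sec:concl}
We have found the optimal delay of shared-cache networks with uncoded placement on two channels with delayed feedback, for every association profile. On these channels, users who share a cache are cheaper to serve than one user with as many requests, because each of them overhears separately. Encoding across them gives an unbounded gain on the multi-antenna channel, without any knowledge of the current channel.

We have not treated erasure probabilities that differ from user to user, or libraries with fewer than $K$ files. For $N_0<aK+b\Lambda$, we have proved only that~\eqref{eq:miso} is a lower bound. That range contains the cache-free problem with fewer antennas than users, which~\cite{MAT} settled only in special cases.

\section{Appendix}\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:thin}}\label{app:thin}
If $\delta=1$, then $R$ is empty, the two laws coincide, and the identity map works. Let $0<\delta<1$, and write $L=\Ll_\mu$, $\xi=\delta^\tau$ and $\xi'=\xi\delta$. For a set $s$ of size $u\geq1$, summing over the nonempty subsets $A\subseteq s$ gives
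\begin{align*}
z_{\mu,\tau}\Pr(A\cup R=s)
&=\sum_{i=1}^u\binom ui(1-\xi)^{i-1}\xi^{L-i}(1-\delta)^{u-i}\delta^{L-u}\\
&=(\xi')^{L-u}\sum_{i=1}^u\binom ui(1-\xi)^{i-1}(\xi-\xi')^{u-i}\\
&=(\xi')^{L-u}(1-\xi')^{u-1}\sum_{j=0}^{u-1}\Big(\frac{\xi-\xi'}{1-\xi'}\Big)^j .
\end{align*}
The last step uses the polynomial identity $\sum_{i=1}^u\binom uix^{i-1}y^{u-i}=\sum_{j=0}^{u-1}(x+y)^{u-1-j}y^j$.

Thus $\Pr(A\cup R=s)/\nu_{\mu,\tau+1}(s)$ is an increasing function of $|s|$. It follows that $U=|A\cup R|$ stochastically dominates the size $U'$ of a sample from $\nu_{\mu,\tau+1}$. Fix a coupling with $1\leq U'\leq U$.

Given a set of size $u$, the map draws $U'$ from its conditional law given $U=u$, and returns a uniformly chosen subset of that size. When it is applied to $A\cup R$, the output has the required size distribution, and its law is invariant under permutations of $\Uc_\mu$. That law is therefore $\nu_{\mu,\tau+1}$.\qed

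\subsection{Proof of Lemma~\ref{lem:decode}}\label{app:decode}
We maintain an invariant, in the manner of~\cite{Wang,GGT,Jaggi}. Let $\wv_j$ be the vector of symbols that user $j$ is missing. We treat the entries of $\wv_1,\dots,\wv_K$ as distinct variables. The identities below remain valid when some of their values coincide, which covers repeated demands. Call a quantity \emph{known to $j$} if it is a linear combination of symbols in the cache of $j$ and signals that $j$ has heard. The invariant has two parts.
\begin{enumerate}
\item[(I1)] If $j$ owns a token, or is in the audience of an open token, then the content $x$ of that token has a specified representation $x=\vv_j(x)^T\wv_j+\kappa$, with $\kappa$ known to $j$.
\item[(I2)] The vectors $\vv_j(x)$ of the tokens owned by $j$, open or closed, form a basis.
\end{enumerate}
Initially the tokens of $j$ have the unit vectors. Any other token whose audience contains $j$ has its content in the cache of $j$, and we give it the vector $\vv_j=0$.

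Consider the transmission~\eqref{eq:tx}. For $j\in\Sc$, put $\vv_j(x)=\sum_{k\in\Oc}c_k\vv_j(x_k)$. A user $j\notin\Sc$ that joins an audience has heard $x$, and we put $\vv_j(x)=0$. This preserves (I1).

For $j\in\Oc$, the basis vector $\vv_j(x_j)$ is replaced by $\vv_j(x)$. This preserves (I2) exactly when the coordinate of $\vv_j(x)$ along $\vv_j(x_j)$, in the current basis, is nonzero. That coordinate is a linear form in $(c_k)_{k\in\Oc}$ in which $c_j$ has coefficient $1$. We must therefore avoid $d=|\Oc|\leq q$ hyperplanes through the origin of $\mathbb F_q^d$. They cover at most $d(q^{d-1}-1)+1<q^d$ points, so a valid choice exists, and it depends only on the past.

Once all its tokens are closed, user $j$ has heard their contents. It can compute all coefficients from the state sequence. By (I1) and (I2), it then solves for $\wv_j$.\qed

\subsection{Proof of Lemma~\ref{lem:decodemiso}}\label{app:decodemiso}
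We keep (I1) and (I2), now over $\mathbb C$. A slot with $\Vc=\emptyset$ changes no content and adds nobody to an audience. A slot sent from one antenna is handled as in Section~\ref{app:decode}.

In a bundle, each new content $\hv_i^T\xv$ is a linear combination of old contents with audience $\Sc$. This gives (I1) for the users in $\Sc$. A user who joins an audience in the slot with $\Vc=\{i\}$ has access to antenna $i$, so (I1) holds for it with the zero vector.

For $j\in\Oc$, the bundle replaces $J$ basis vectors. The coordinates of the new vectors along the replaced ones form the $J\times J$ matrix
\[
\mathbf H\Big(c_j\mathbf I+\sum_{k\in\Oc\setminus\{j\}}c_k\mathbf A_{jk}\Big).
\]
Here $\mathbf H$ has rows $\hv_i^T$, and the matrices $\mathbf A_{jk}$ depend only on the past. Property (I2) is preserved if this product is invertible. The determinant of the bracket is a monic polynomial in $c_j$, so the product of these determinants over $j\in\Oc$ is a nonzero polynomial. We take $(c_k)$ to be the first integer vector, in a fixed enumeration, at which it does not vanish. Since $\mathbf H$ is almost surely invertible, the first claim follows.

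Now restore the noise. Divide each channel input by the sum of the absolute values of all its coefficients with respect to the original symbols. This factor depends only on past states, and it enforces the power constraint when each symbol has power at most $P$. Each user undoes the scaling and applies its noiseless linear decoder. For each missing symbol, it obtains that symbol plus noise. Given the states, this noise is Gaussian, with a known variance $\sigma^2$ that is almost surely finite and does not depend on $P$.

Repeat the schedule over many independent blocks. Split each file into $F$ equal parts, cached in the same pattern as the $F$ symbols, and encode each part across the blocks with a Gaussian codebook. A user whose cache holds a part can compute its codeword, as the linear decoder requires. Each missing part sees a memoryless channel that supports the rate $\Pr(\sigma^2\leq\rho)\log(1+P/\rho)$, for any fixed $\rho>0$. Letting $P\to\infty$ and then $\rho\to\infty$ gives the delay $\ell/F$.\qed

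\subsection{Proof of Lemma~\ref{lem:ratio}}\label{app:ratio}
Let $X_i$ be the input at time $i$, and let the subscript $<i$ denote earlier times. The states and noises from time $i$ onward are independent of the library, of $X_i$, and of all earlier states and outputs, taken together.

On the erasure channel, $Y^{(k)}_i$ reveals $X_i$ with probability $\phi_k$, and otherwise it is determined by the state. The chain rule gives
\[
\frac{\Psi_k(G)}{\phi_k}=\sum_{i=1}^nH\big(X_i\mid Y^{(k)}_{<i},G,\Omega_{<i}\big).
\]
This is at most $n\log q$. It is nonincreasing in $k$, because $Y^{(k+1)}$ contains $Y^{(k)}$.

On the multi-antenna channel, $Y_i^{(k)}$ has $\phi_k$ coordinates. The channel vectors and noises at time $i$ are i.i.d.\ across antennas. Hence all subvectors of $Y_i^{(k+1)}$ of the same length have the same conditional entropy given $(Y^{(k+1)}_{<i},G,\Omega)$. Han's inequality~\cite[Theorem 17.6.1]{CT} states that the entropy per coordinate, averaged over the subvectors of a given length, is nonincreasing in that length. Therefore
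\[
\frac{h(Y_i^{(k+1)}\mid Y^{(k+1)}_{<i},G,\Omega)}{\phi_{k+1}}
\leq\frac{h(Y_i^{(k)}\mid Y^{(k+1)}_{<i},G,\Omega)}{\phi_k}
\leq\frac{h(Y_i^{(k)}\mid Y^{(k)}_{<i},G,\Omega)}{\phi_k}.
\]
Summing over $i$ and using~\eqref{eq:Psi} proves the monotonicity. Each output coordinate has power at most $1+P$, so $\Psi_1(G)\leq n\phi_1\log(1+P)$.\qed

\subsection{Proof of Corollary~\ref{cor:bounds}}\label{app:bounds}
Let $\bar p_r$ be the piecewise linear interpolation of $p_r(\cdot)$ at $\Lambda\gamma$, and let $\Delta_r=\sum_{k\in\Uc_r}1/\phi_k$. Then $T^*(\Lc)=\sum_r\Delta_r\bar p_r$ and $T_{\rm link}(\Lc)=\sum_r\Ll_r\bar p_r$. A $\gamma$-random subset of $[\Lambda]$ has mean size $\Lambda\gamma$ and avoids $[r]$ with probability $(1-\gamma)^r$. By~\eqref{eq:convex} and Jensen's inequality,
\begin{equation}\label{eq:pbar}
\bar p_r\leq(1-\gamma)^r,\qquad\text{with equality for }r=1.
\end{equation}

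On the erasure channel with $\beta=1$,
\[
0\leq T^*(\Lc)-T_{\rm link}(\Lc)=\sum_{k=1}^K\bar p_{r(k)}\frac{\delta^k}{1-\delta^k}\leq\frac{1-\gamma}{1-\delta}\sum_{k\geq1}\delta^k ,
\]
which is the first claim. On the multi-antenna channel with $a\geq1$,
\begin{equation}\label{eq:Delta}
\Delta_r\leq\frac{\Ll_r}{K_{r-1}}\leq\frac1{r-1}\quad(r\geq2),
\qquad\text{and}\qquad
\sum_{r\geq2}\frac{(1-\gamma)^r}{r-1}=(1-\gamma)\ln\frac1\gamma .
\end{equation}
For $(a,b)=(1,0)$ we have $\Delta_1=\Hn_{\Ll_1}$, and the second claim follows.\qed

\subsection{Proof of Theorem~\ref{thm:coded}}\label{app:coded}
We average over demands as in~\cite{YMA2}. Given $d_1,\dots,d_{k-1}$, the other $N-k+1$ files are independent. Their mutual informations with $(Z_1,\dots,Z_{r(k)})$, conditioned on $W^{d_1},\dots,W^{d_{k-1}}$, therefore sum to at most $r(k)MB$. Averaging~\eqref{eq:chain} over distinct demands gives
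\[
T_N^{\rm all}\geq\sum_{k=1}^K\frac1{\phi_k}\Big(1-\frac{r(k)M}{N-k+1}\Big)^+ .
\]
As $N\to\infty$, this tends to $\underline T=\sum_r\Delta_re_r$, where $e_r=(1-r\gamma)^+$.

If $\gamma\leq1/\Lambda$, then $\bar p_r=e_r$ for all $r\in[\Lambda]$. If $\gamma\geq1-1/\Lambda$, then $\bar p_1=e_1$ and $\bar p_r=e_r=0$ for $2\leq r\leq\Lambda$. In both cases $\underline T=T^*(\Lc)$, so we may now assume $0<\gamma<1$.

The ratio $e_r/(1-\gamma)^r$ is nonincreasing in $r$. Since $x\mapsto(1-x\gamma)^+$ is convex, the trapezoid rule gives $\frac12+\sum_{r\geq1}e_r\geq\frac1{2\gamma}$. Hence, for every $s\geq1$,
\[
\frac{\sum_{r\leq s}e_r}{\sum_{r\leq s}(1-\gamma)^r}\geq\frac{\sum_{r\geq1}e_r}{(1-\gamma)/\gamma}\geq\frac12 .
\]
The sequence $\Delta_r$ is nonincreasing, because $\Ll_r$ is nonincreasing and $\phi_k$ is nondecreasing. Summation by parts and~\eqref{eq:pbar} now give $\underline T\geq T^*(\Lc)/2$.

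Finally, consider the multi-antenna channel with $a\geq1$, and let $s=\lceil1/\gamma\rceil$. Using~\eqref{eq:pbar}, \eqref{eq:Delta} and $(1-\gamma)^r\geq e_r$, we obtain
\begin{align*}
T^*(\Lc)-\underline T
&\leq\sum_{r\geq2}\frac{(1-\gamma)^r-e_r}{r-1}
\leq(1-\gamma)\ln\frac1\gamma-\sum_{r=2}^s\frac{1-r\gamma}{r-1}\\
&=(1-\gamma)\Big(\ln\frac1\gamma-\Hn_{s-1}\Big)+(s-1)\gamma<1,
\end{align*}
because $\Hn_{s-1}\geq\ln s\geq\ln(1/\gamma)$.\qed

\end{document}
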